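# A Short Proof of the Greedy Bound for Weighted Multiple Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang and Leung showed that a greedy heuristic for the weighted multiple set covering problem stays within a factor $H(d)=1+1/2+\dots+1/d$ of the optimum, where $d$ is the size of the largest set. We prove this in two paragraphs. We write the sets of a competing solution on cards and erase one entry for every unit of demand that the heuristic meets. The argument needs no dual variables, no monotonicity of prices, and no telescoping estimate. It also gives short proofs of their other two theorems. One is the reduction to $b$-matching when no set has more than two elements. The other is the asymptotic optimality of the heuristic when the elements and demands are fixed and the number of sets grows, the sets having Bernoulli incidences and independent, identically distributed nonnegative unit weights. For the latter, we need no density assumption on the weights.

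**Keywords:** set covering; multiple covers; greedy heuristic; matchings; probabilistic analysis

## 1. INTRODUCTION

We revisit the weighted multiple set covering problem (WMSCP) of Yang and Leung [15]. An instance consists of sets $P_1,\dots,P_n$ whose union is $\{1,\dots,m\}$, a weight $c_j\ge 0$ for each set, and a positive integer demand $t_i$ for each element. A set may be bought any number of times, so the problem reads

$$
\text{(WMSCP)}\qquad \min \sum_{j=1}^n c_jx_j \quad\text{subject to}\quad \sum_{j:\,i\in P_j}x_j\ge t_i\ \ \forall i,\qquad x_j\in\{0,1,2,\dots\}\ \ \forall j.
$$

Unit demands give the classical weighted set covering problem (WSCP). Throughout, $T=\sum_i t_i$, $d=\max_j|P_j|$, and $H(q)=\sum_{l=1}^q 1/l$, with $H(0)=0$.

There are three theorems in [15], and we keep their numbering. We take the main one to be Theorem 2, the worst-case bound for the greedy heuristic, and our purpose is to simplify its proof. We reprove the other two as well. No proof below relies on a result of [15] or of any other paper.

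In Section 2, we state the reduction to matching. In Section 3, we review the known proofs of the worst-case bound and present ours. In Section 4, we deduce the asymptotic result by applying the bound to a cover made of singletons. Section 5 concludes.

## 2. SETS WITH AT MOST TWO ELEMENTS

Suppose that $d\le2$. Following [15], form a graph $G$ on the vertices $1,\dots,m,1',\dots,m'$ with three kinds of edges:

- an edge $ik$ of weight $c_j$ for each two-element set $P_j=\{i,k\}$;
- an edge $ii'$ for each $i$, weighing as much as a lightest set containing $i$;
- an edge $i'k'$ of weight 0 for each pair $i\ne k$.

A perfect $b$-matching assigns nonnegative integers to the edges so that the total at $i$ and the total at $i'$ both equal $t_i$. We convert it into a vector $x$ by buying, for each unit on an edge of the first two kinds, one copy of the set that gave the edge its weight.

**THEOREM 1:** If $d\le2$, then $G$ has a perfect $b$-matching, and every minimum weight one is converted into an optimal solution of WMSCP.

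The proof uses the cards of the next section and is given in the Appendix.

## 3. GENERAL SETS AND THE GREEDY BOUND

The factor $H(d)$ is due to Johnson [8] and Lovász [10] for unweighted set covering and to Chvátal [2] for WSCP. Dobson [4] extended it to covering integer programs and Wolsey [14] to submodular covering, both well before [15].

The usual treatment of multiple demands is dual fitting; see Rajagopalan and Vazirani [11] and, for a recent short version in the setting of graph domination, Dijkstra, Zverovich, and Gagarin [3]. The proof in [15] is of this kind. One shows that the prices paid by the heuristic never decrease, gives each element its last price, bounds the sum of these prices over each set, and combines the bounds through the covering constraints. A course note of Rajaraman [12] also treats this heuristic; we have seen only its opening and make no comparison with it.

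Our proof belongs to a different line. For WSCP, the textbook argument charges the heuristic's expenses to the sets of an optimal cover [9, 16], and Eßmann et al. [5] recast it in terms of invariants. The closest idea we know is that of Chuzhoy and Naor [1] for covering with hard capacities. They track a decreasing load on each optimal set and charge for the decrease, with a reassignment lemma to maintain the loads. Trimming a cover to an exact one, and valuing a set $S$ at its weight times $H(|S|)$, both appear for WSCP in Gupta, Lee, and Li [7]. What we add is the observation that, once a multiple cover has been trimmed, arbitrary erasures keep it exact for the remaining demand.

The greedy heuristic (GH) of [15] is given below. We record the unfinished elements in a set $U$ instead of deleting the finished ones from the $P_j$'s.

- **Step 0.** Put $x^*=0$ and $r_i=t_i$ for all $i$.
- **Step 1.** Put $U=\{i:r_i>0\}$. If $U$ is empty, return $x^*$. Otherwise, among the sets that meet $U$, choose $P_k$ to minimize $c_k/|P_k\cap U|$, breaking ties arbitrarily. Call this minimum the *price* of the iteration.
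- **Step 2.** Put $t^*=\min_{i\in P_k\cap U}r_i$. Raise $x_k^*$ by $t^*$, lower $r_i$ by $t^*$ for each $i\in P_k\cap U$, and return to Step 1.

Each iteration removes an element from $U$, so GH ends with a feasible $x^*$.

**THEOREM 2:** For every feasible solution $x$ of WMSCP,

$$
\sum_{j=1}^n c_jx_j^*\ \le\ \sum_{j=1}^n H(|P_j|)\,c_jx_j\ \le\ H(d)\sum_{j=1}^n c_jx_j. \tag{1}
$$

**PROOF:** For each $j$, take $x_j$ cards and write the elements of $P_j$ on each. Element $i$ is then on at least $t_i$ cards; erase surplus entries until it is on exactly $t_i$. Now run GH. Whenever it lowers $r_i$ by $t^*$, erase $i$ from any $t^*$ cards that bear it. Make the erasures one at a time, charging the current price to the card each time. Thus $i$ is on exactly $r_i$ cards at the start of every iteration, and the erasures are always possible. An iteration makes $t^*|P_k\cap U|$ erasures at $c_k/|P_k\cap U|$ each, so the charges add up to the weight of $x^*$.

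Suppose a card for $P_j$ bears $q$ elements just before it is charged. These were on the card at the start of the iteration, so they lie in $P_j\cap U$. By Step 1, the charge is at most $c_j/q$. Since $q$ drops by one with each charge, the card pays at most $c_j(1+1/2+\dots+1/|P_j|)$ in all. Summing over the cards gives (1). $\square$

The proof consists of one invariant and one use of the greedy rule. It never compares the prices of two iterations, singles out an element's last coverage, or forms a weighted sum of the constraints. The harmonic number arises directly from its definition. The factor $H(d)$ is best possible already for WSCP [2].

Two further conclusions that are usually drawn from dual fitting are also within reach of the cards.

First, (1) holds for fractional feasible $x\ge0$. If $x$ is rational, multiply $x$ and the demands by a common denominator $D$. On the scaled instance GH can make the same choices and return $Dx^*$, so Theorem 2 applies. A real $x$ is a limit of rational vectors above it, all of which are feasible.

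Second, suppose that only $s_j$ copies of $P_j$ are in stock and that the instance is still feasible, as in the constrained problem of [11], where $s_j=1$. Let GH buy one copy at a time from the remaining stock. Then (1) holds for every feasible integer $x$ with $x_j\le s_j$ for all $j$. To see this, add one rule to the proof: when $P_k$ is bought and some card for $P_k$ is not blank, direct the erasures so as to blank that card. This is possible because all its elements lie in $P_k\cap U$. The nonblank cards for a set then never outnumber its remaining stock. Hence every nonblank card represents a set that Step 1 may choose, GH is never stuck, and the bound $c_j/q$ stands.

## 4. THE HEURISTIC ON RANDOM INSTANCES

We use the probability model of [15]. Fix $m$, the demands, and $p_1,\dots,p_m\in(0,1)$. Each element $i$ is put into each of $n$ sets independently with probability $p_i$, and the draw is repeated until every element lies in some set. The weights are $c_j=w_j|P_j|$, where the unit weights $w_j$ are independent of the sets and of each other, with a common distribution function $F$ on $[0,\infty)$. Let

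$$
\underline u=\inf\{z:F(z)>0\},\qquad \pi_i=p_i\prod_{l\ne i}(1-p_l)>0 .
$$

Write $GH(n)$ and $OPT(n)$ for the greedy and optimal weights. Every feasible $x$ has $\sum_j|P_j|x_j\ge T$, so $GH(n)\ge OPT(n)\ge T\underline u$ almost surely.

Yang and Leung assume a positive lower bound on the density of $F$ near $\underline u$, and they follow the conditional law of the chosen set from one iteration to the next. Neither is needed.

**THEOREM 3:** In this model, for every $F$ and every $\epsilon>0$,

$$
\Pr[GH(n)>T\underline u+\epsilon]\ \le\ \sum_{i=1}^m\bigl(1-\pi_iF(\underline u+\epsilon/T)\bigr)^n. \tag{2}
$$

In particular, $\lim_{n\to\infty}\Pr[GH(n)\le T\underline u+\epsilon]=1$.

**PROOF:** Let $A$ be the event that every singleton $\{i\}$ occurs among the sets with weight at most $\underline u+\epsilon/T$. On $A$, let $x$ consist of $t_i$ copies of such a singleton for each $i$. Since $H(1)=1$, the first inequality in (1) gives $GH(n)\le T\underline u+\epsilon$.

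In a single unconditioned draw, each set is such a singleton for $i$ with probability $\pi_iF(\underline u+\epsilon/T)$, independently of the other sets. So $A$ fails with probability at most the right side of (2). Redrawing amounts to conditioning on the event that every element is covered. That event contains $A$, so the conditioning can only raise the probability of $A$. Finally, $F(\underline u+\epsilon/T)>0$ by the definition of $\underline u$, so the right side of (2) tends to 0. $\square$

When $\underline u>0$, the ratio $GH(n)/OPT(n)$ therefore tends to 1 in probability. It lies in $[1,H(m)]$ by Theorem 2, so its expectation tends to 1 as well. The bounded support assumed in [15] for this conclusion can thus be dropped.

The bound (2) differs from the estimate of the convergence rate that follows Theorem 3 in [15]. That estimate is not part of their theorem, and it cannot hold in general. Take $m=T=1$, unit weights uniform on $[1,2]$, and $0<\epsilon<1$. The left side of (2) is then

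$$
\frac{(1-p_1\epsilon)^n-(1-p_1)^n}{1-(1-p_1)^n}\ \sim\ (1-p_1\epsilon)^n .
$$

The estimate in [15] would make this $O((1-\epsilon/2)^n)$, which fails for $p_1<1/2$.

## 5. CONCLUDING REMARKS

We have proved the $H(d)$ bound for WMSCP by trimming a competing cover and erasing it as the heuristic proceeds. For unit demands this is essentially the textbook charging proof, and neither the bound nor the idea of charging is ours. The simplification is that arbitrary demands now require no further step. A cover by singletons then yields the asymptotic theorem, and a trimmed cover yields the matching theorem. We have not addressed the question, raised in [15], of the exact worst-case ratio for a prescribed vector of demands.

## APPENDIX

**PROOF OF THEOREM 1:** The conversion preserves weight. It also produces a feasible solution, since each of the $t_i$ units at vertex $i$ buys a set containing $i$. It therefore suffices to build, from any feasible $x$, a perfect $b$-matching that is no heavier. We use the standard device of mirroring edges in a second copy of the vertex set, familiar from the reduction of edge covers to perfect matchings [13].

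Write $x$ on cards and trim them as in the proof of Theorem 2, so that each $i$ is on exactly $t_i$ cards. For a card bearing $i$ and $k$, put one unit on the edge $ik$ of its set and one unit on $i'k'$. For a card bearing only $i$, put one unit on $ii'$. Ignore blank cards. Then $i$ and $i'$ each receive exactly $t_i$ units, and no card contributes more than the weight of its set. $\square$
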